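# Compressing Correlation Clustering to a Few Weighted Nodes per Cluster

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pivot algorithms for correlation clustering represent each cluster by one node, and their approximation factor is three. We ask what can be done with a few nodes per cluster. For complete signed graphs and clusterings with at most $k$ clusters, we give a randomized polynomial-time compression to a weighted instance on $O(k\epsilon^{-3}\log(1/\epsilon))$ nodes. With constant probability, it preserves the minimum number of disagreements within a factor $1\pm\epsilon$, up to a known offset, and every solution of the small instance can be lifted back at almost no loss. As a consequence, a $(1+\epsilon)$-approximation can be found in time $2^{O(k)}+\mathrm{poly}(n)$ for every fixed $\epsilon$. The best earlier dependence on $k$ that we know of is $2^{O(k^6)}$. Under the randomized Gap Exponential Time Hypothesis, ours is optimal for small $\epsilon$.

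**Keywords:** Correlation clustering; Node sampling; Approximation schemes.

## 1. INTRODUCTION

In correlation clustering [6], every pair of nodes is marked positive or negative. The task is to partition the nodes so that few positive pairs are separated and few negative pairs are joined. The number of clusters may be left free, or it may be capped by a given number $k$.

The Pivot algorithm of Ailon, Charikar, and Newman [1] builds each cluster around one random node and gives a three-approximation. Chierichetti, Dalvi, and Kumar [12] made it scalable by choosing many pivots at a time. Two of their observations lead to our question.

(i) After enough rounds, the remaining graph fits on one machine, where a sequential algorithm can finish the job. By then, however, the factor of three may already have been lost, and no choice of pivots avoids it [17].

(ii) Choosing pivots with probability inversely proportional to their degrees gives an unbounded approximation factor.

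The rule rejected in (ii) has an attractive feature. Without knowing the optimal clustering, it draws an expected $O(1)$ nodes from each optimal cluster, whatever the cluster's size. So we ask whether a sample of this kind, although a poor set of pivots, makes a good *instance*. Can the graph be shrunk to a constant number of nodes per cluster while losing only a factor $1+\epsilon$?

**Our results.** The answer is yes for complete graphs, with or without a cap on the number of clusters. Let $k^*$ be the number of clusters in an optimal uncapped solution. Our algorithms do not need to know $k^*$, and the uncapped problem is the case $k=n$. All of them are randomized and succeed with probability at least $4/5$.

(i) We compress the graph in polynomial time to a weighted instance on $O(\min(k,k^*)\,\epsilon^{-3}\log(1/\epsilon))$ nodes. Any $\alpha$-approximation for that instance lifts to a $(1+2\epsilon)\alpha$-approximation for the graph (Theorem 8). The compression contracts near-cliques and samples the other nodes by a corrected inverse-degree rule. Its output has node weights and fractional signs.

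(ii) We obtain a $(1+\epsilon)$-approximation in time $2^{O(\min(k,k^*)\,\epsilon^{-3}\log(1/\epsilon))}+\mathrm{poly}(n)$ (Corollary 9), and another in time $2^{O(\epsilon^{-2}k\log k)}\mathrm{poly}(n)$ (Theorem 11). The fastest earlier scheme that we know of, due to Karpinski and Schudy [21], takes time $2^{O(k^6/\epsilon^2)}n^2$. For fixed $\epsilon$, the range of polynomial time thus grows from $k=O(\log^{1/6}n)$ to $k=O(\log n)$. Our polynomial in $n$ is larger than theirs.

(iii) Under randomized Gap-ETH and for small fixed $\epsilon$, neither the exponent nor the number of nodes can be made $o(k)$ (Theorem 10).

The main difficulty is overfitting. A sample of $N$ nodes has about $k^N$ labelings, so a union bound over them needs $\log k$ samples per cluster. We avoid the union bound by putting the original nodes back one batch at a time, with cluster sizes acting as prices. The loss in each step is a linear function of the sampling errors in the batch. A Gaussian comparison then bounds it for all clusterings and all prices at once, with no dependence on $k$.

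## 2. RELATED WORK

Three lines of work bear on ours: approximation algorithms, size reduction, and sampling for dense problems.

The uncapped problem is APX-hard. The best factor we know of is slightly below $4/3$, in a recent preprint of Azizeddin and Kipouridis [5]. The round complexity of [12] has been reduced to a constant [8], and the cluster LP can be solved approximately in sublinear time [10]. For the capped problem, Giotis and Guruswami [19] gave the first approximation scheme, with running time $n^{O(9^k/\epsilon^2)}$, and [21] improved it to the bound above. Derakhshan et al. [14] obtain a constant factor for arbitrary $k$ by merging the clusters of an uncapped solution. Lemma 2 is a version of their result, which we prove for completeness.

Exact kernels and parameterized algorithms measure size by the number of disagreements [11, 18], which can be quadratic in $n$ even when $k=2$. The sketches of Assadi, Khanna, and Putterman [4] preserve approximation factors, but keep all $n$ nodes. Our guarantee is that of a lossy kernel [23], except that the output is an instance of the weighted problem. Using a rough solution to set sampling probabilities is standard for geometric coresets [16].

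Node samples are known to preserve dense maximization problems up to an additive error [2, 20, 27]. Barak et al. [7] extended this to sparser instances. Bhaskara, Daruki, and Venkatasubramanian [9] obtained node-sampled coresets for Max-Cut and for maximizing agreements. The errors in these results scale with the number of edges, which may far exceed the number of disagreements.

We borrow several tools. Our anchors are a form of the clean clusters of [6] and the atoms of [13]. Replacing a solution batch by batch comes from [20] and is also used in [10]. Symmetrization for sampled submatrices appears in [27], and our comparison step is the Gaussian form of vector contraction (see [25]). Section 4.3 uses the linearization of Arora, Karger, and Karpinski [3].

## 3. BACKGROUND

Let $G=(V,E^+)$ be a complete instance on $n$ nodes, so all pairs outside $E^+$ are negative. Let $\Gamma^+(v)$ be the set of positive neighbors of $v$, let $\deg^+(v)=|\Gamma^+(v)|$, and let $\Gamma^+[v]=\Gamma^+(v)\cup\{v\}$. For disjoint sets $X$ and $Y$, let $e(X,Y)$ be the number of positive edges between them. We identify $v$ with $\{v\}$ and set $e(v,v)=0$.

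DEFINITION 3.1 ($k$-CLUSTERING). *A $k$-clustering is a map $x:V\to[k]$, where some labels may be unused. Its cost is the number of positive pairs with different labels plus the number of negative pairs with equal labels. The minimum cost is $\mathrm{OPT}_k(G)$.*

The *gain* of a clustering is the number of joined positive pairs minus the number of joined negative pairs. Thus cost and gain sum to $|E^+|$.

In a *weighted instance*, each node $U$ has a weight $\mu_U\ge0$. As in [1, 12], each pair has a positive weight $f\in[0,1]$ and a negative weight $1-f$. A pair $\{U,U'\}$ costs $\mu_U\mu_{U'}f$ if it is separated and $\mu_U\mu_{U'}(1-f)$ if it is joined.

Pivot has expected cost at most $3\,\mathrm{OPT}_n(G)$ [1]. We also use the following standard facts, in which $p\ge2$.

* *Sudakov–Fernique inequality* (see [28]). If $(X_z)$ and $(Y_z)$ are finite centered Gaussian processes with $E(X_z-X_{z'})^2\le E(Y_z-Y_{z'})^2$ for all $z,z'$, then $E\max_zX_z\le E\max_zY_z$.
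* *Gaussian moments.* A centered Gaussian of variance $\omega^2$ has $L^p$ norm at most $\omega\sqrt p$.
* *Doob's inequality.* For independent centered variables, the largest absolute partial sum has $L^p$ norm at most twice that of the full sum.

## 4. ALGORITHMS

Two simple ways of sampling fail. A uniform sample misses small clusters, and these may carry the whole cost. An inverse-degree sample sees clusters of every size, but misses rare disagreements. For example, a positive clique with one pair made negative has optimum one, while its sample almost always has optimum zero.

We therefore contract the nearly perfect parts of the graph, which loses nothing. We sample only where there are enough disagreements to pay for the error.

### 4.1 Compressing and lifting

We start from a constant-factor approximate $k$-clustering $\mathcal P$. Let $P(v)$ be the cluster of $v$, and define
$$\mathrm{err}(v)=|\Gamma^+[v]\,\triangle\,P(v)|,\qquad D(v)=\deg^+(v)+|P(v)|.$$
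A node is *bad* if $\mathrm{err}(v)>|P(v)|/25$. If a nonempty cluster $P$ has at most $|P|/25$ bad nodes, then its other nodes form an *anchor*. Nodes in no anchor are *loose*, and $L$ denotes the set of loose nodes. An *item* is an anchor or a single loose node.

Given multiplicities $\lambda_U\ge0$ on the items, let $H_\lambda$ be the weighted instance in which $U$ has weight $\lambda_U|U|$ and the pair $\{U,U'\}$ has positive weight $e(U,U')/(|U||U'|)$. A labeling $x$ of the items has cost $W_\lambda-\mathrm{gain}_\lambda(x)$ in $H_\lambda$, where
$$W_\lambda=\sum_{\{U,U'\}}\lambda_U\lambda_{U'}e(U,U'),\qquad \mathrm{gain}_\lambda(x)=\sum_{\{U,U'\}:\,x(U)=x(U')}\lambda_U\lambda_{U'}\big(2e(U,U')-|U||U'|\big).$$
Both sums range over pairs of distinct items. Let $c_0$ be the number of negative pairs inside anchors. Viewed as a clustering of $G$, the labeling $x$ costs $c_0+W_{\mathbf 1}-\mathrm{gain}_{\mathbf 1}(x)$.

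The sampling score of a loose node is
$$q_v=\frac1{D(v)}\Big(1+\sum_{u\in\Gamma^+(v)\cap L}\frac1{D(u)}\Big)+\sum_A\frac{e(v,A)}{e(L,A)}+\frac1{|L|},\tag{1}$$
where $A$ ranges over the anchors with $e(L,A)>0$. The first term is the inverse-degree rule, raised for nodes with many low-degree neighbors. The second gives each anchor its own budget of samples. The third stabilizes the total weight.

**Algorithm 1** Compress$(G,k,K,t)$

1. $\mathcal P\leftarrow$ the $k$-clustering of Lemma 2; find its anchors and $L$
2. $\lambda_A\leftarrow1$ for each anchor $A$
3. $w_v\leftarrow\max(1,\lfloor1/(Kq_v)\rfloor)$ for each $v\in L$
4. independently for each $v\in L$, set $\lambda_v\leftarrow w_v$ with probability $1/w_v$, and $\lambda_v\leftarrow0$ otherwise
5. independently put each node of $L'=\{v\in L\mid w_v\ge2\}$ in a uniformly random batch among $B_1,\dots,B_t$
6. **return** $c_0$ and $H=H_\lambda$, omitting the items of multiplicity zero

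To lift a clustering of $H$, we restore the batches in order. Suppose that batch $B$ is next, and that each item $U$ outside $B$ currently has multiplicity $\beta_U$ and label $y(U)$. Define
$$m_\ell=\sum_{U\notin B:\,y(U)=\ell}\beta_U|U|,\qquad a_{v\ell}=\sum_{U\notin B:\,y(U)=\ell}\beta_U\,e(v,U)\quad(v\in B).$$
For multiplicities $\eta$ and labels $x$ on $B$, let
$$F_\eta(x)=2\sum_{v\in B}\eta_v\,a_{v,x(v)}-\frac12\sum_{\ell\in[k]}\Big(m_\ell+\sum_{v\in B:\,x(v)=\ell}\eta_v\Big)^2.$$

**Algorithm 2** Lift$(\sigma)$

1. $\beta\leftarrow\lambda$; $y\leftarrow\sigma$, with label 1 on the omitted items
2. **for** $B=B_1,\dots,B_t$ **do**
   * $\beta_v\leftarrow1$ for all $v\in B$
   * **while** changing the label of one node of $B$ increases $F_{\mathbf 1}(y|_B)$, make such a change
3. **return** $y$

The multiplicities are integers that are at most $n$. Hence $2F_{\mathbf 1}$ is a polynomially bounded integer, and Lift runs in polynomial time.

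### 4.2 Analysis

**Anchors.** Call a nonempty set $A$ *cohesive* if $|\Gamma^+[v]\triangle A|\le|A|/10$ for every $v\in A$. A cap on the number of clusters can force two cohesive sets to merge. It never forces one to split.

LEMMA 1. *No optimal $k$-clustering splits a cohesive set.*

PROOF. Let $a=|A|$. Suppose that $x$ gives label $\ell$ to $a_\ell$ nodes of $A$, and that it separates $z=\frac12\sum_{u\in A}(a-a_{x(u)})>0$ pairs inside $A$. Choose $\ell$ with probability $a_\ell/a$ and give this label to all of $A$. Recall that the gain is twice the number of joined positive pairs minus the number of all joined pairs.

Among the pairs with exactly one end in $A$, the expected number of joined pairs does not change. A joined positive pair can become separated only if its end $u\in A$ changes label. The expected number of such pairs is therefore at most
$$\sum_{u\in A}\frac a{10}\Big(1-\frac{a_{x(u)}}a\Big)=\frac z5.$$

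Inside $A$, all $z$ separated pairs become joined. Each of them has an end among the $b=a-\max_\ell a_\ell$ nodes outside a largest part. Since $z\ge ab/2$, at most $ab/10\le z/5$ of them are negative.

So the expected gain rises by at least $z-2z/5-2z/5>0$, and $x$ is not optimal. □

LEMMA 2. *A $k$-clustering $\mathcal P$ of expected cost at most $11\,\mathrm{OPT}_k(G)$ can be found in polynomial time.*

PROOF. Let $\mathcal P_0$ be the output of Pivot. Place its clusters in $k$ bins, largest first, always using a currently lightest bin. The bins form $\mathcal P$. Let $M$ be the number of newly joined pairs, and let $M^*$ be the minimum of this number over all placements.

Apply Lemma 1 to the instance whose positive pairs are those joined by $\mathcal P_0$. It shows that every $k$-clustering differs from $\mathcal P_0$ on at least $M^*$ pairs. A pair on which two clusterings differ is a disagreement for one of them, so $M^*\le\mathrm{cost}(\mathcal P_0)+\mathrm{OPT}_k(G)$.

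Let $s$ be the final minimum load. Every cluster was placed in a bin of load at most $s$, so a cluster larger than $s$ is alone in its bin. Truncating all cluster sizes at $s$ therefore preserves $M$ and does not increase $M^*$. After truncation, a placement with loads $b_1,\dots,b_k$ joins $M_0+\frac12\sum_i(b_i-s)^2$ new pairs, where $M_0$ does not depend on the placement. In particular, $M_0\le M^*$.

In our placement, a bin with at most one cluster has $b_i=s$. In any other bin, $b_i-s$ lies between zero and the size of its last and smallest cluster. So $(b_i-s)^2$ is at most the number of new pairs in that bin. Hence $M\le M^*+M/2$, and
$$\mathrm{cost}(\mathcal P)\le\mathrm{cost}(\mathcal P_0)+2M^*\le3\,\mathrm{cost}(\mathcal P_0)+2\,\mathrm{OPT}_k(G).$$
Taking expectations proves the claim. □

Until Theorem 8 we regard $\mathcal P$ as fixed. The error and the size of the compression are governed, respectively, by
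$$\Lambda=\sum_{v\in L}D(v)\qquad\text{and}\qquad\kappa=\sum_{v\in V}\frac1{D(v)}.$$

LEMMA 3. *Every anchor is cohesive, and there are at most $3\kappa$ anchors. Moreover, $\Lambda=O(\mathrm{cost}(\mathcal P))$ and $\frac12\le\kappa\le\min(k,2k^*)$.*

PROOF. A node $v$ in an anchor $A\subseteq P$ has $|\Gamma^+[v]\triangle A|\le2|P|/25\le|A|/12$. Every node satisfies $D(v)\le2|P(v)|+\mathrm{err}(v)$, so each anchor contributes at least $24/51>1/3$ to $\kappa$.

A bad node has $D(v)\le51\,\mathrm{err}(v)$. A cluster $P$ without an anchor has $\sum_{v\in P}\mathrm{err}(v)\ge|P|^2/625$, and so $\sum_{v\in P}D(v)\le1251\sum_{v\in P}\mathrm{err}(v)$. The bound on $\Lambda$ follows because $\sum_v\mathrm{err}(v)=2\,\mathrm{cost}(\mathcal P)$.

From $|P(v)|\le D(v)\le2n$ we get $\frac12\le\kappa\le k$. Finally, let $v$ lie in a cluster $C$ of an optimal uncapped solution. Making $v$ a singleton does not help, so $\deg^+(v)\ge(|C|-1)/2$ and $D(v)\ge|C|/2$. This gives $\kappa\le2k^*$. □

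**The sample.** If $L=\emptyset$, then the compression is exact by Lemma 1, so we assume $L\ne\emptyset$. We also assume $K\ge1$. The variables $\xi_v=\lambda_v-1$, for $v\in L$, are independent and centered. They satisfy $E|\xi_v|\le2$ and have variance
$$\nu_v=w_v-1\le\frac1{Kq_v}.$$
For an item $U$, let $s_U=\sum_{v\in L}\nu_v\,e(v,U)^2$.

LEMMA 4. *The expected number of items in $H$ is $O(K\kappa)$. Furthermore,*
$$\sum_{v\in L}\nu_v\le\frac{\min(\Lambda,|L|^2)}K,\qquad\sum_U\sqrt{s_U}\le\frac{2\Lambda}{\sqrt K},\qquad E|W_\lambda-W_{\mathbf 1}|\le\frac{4\Lambda}{\sqrt K}.$$

PROOF. We have $2/(D(u)D(v))\le D(u)^{-2}+D(v)^{-2}$ and $\deg^+(v)\le D(v)$. So the first term of (1) sums to at most $2\kappa$ over $L$. The other two terms sum to at most $3\kappa+1$. Since $1/w_v\le2Kq_v$, the size bound follows.

The first inequality holds because $q_v\ge1/D(v)$ and $q_v\ge1/|L|$.

For the second, (1) gives
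$$\sum_{u\in L}\frac{s_u}{D(u)}=\sum_{v\in L}\nu_v\sum_{u\in\Gamma^+(v)\cap L}\frac1{D(u)}\le\frac\Lambda K.$$
By Cauchy–Schwarz, $\sum_{u\in L}\sqrt{s_u}\le\Lambda/\sqrt K$. For an anchor $A$, (1) gives $\nu_v\,e(v,A)\le e(L,A)/K$, and hence $\sqrt{s_A}\le e(L,A)/\sqrt K$. The numbers $e(L,A)$ sum to at most $\Lambda$.

For the third, order the items so that the anchors come last. Then
$$W_\lambda-W_{\mathbf 1}=\sum_U\lambda_U\sum_{v\in L,\,v<U}e(v,U)\,\xi_v+\sum_{u\in L}\ \sum_{v\in L,\,v>u}e(v,u)\,\xi_v.$$
The inner sums are centered and have variance at most $s_U$ and $s_u$. Each $\lambda_U$ has mean one and is independent of the sum that it multiplies. So $E|W_\lambda-W_{\mathbf 1}|\le2\sum_U\sqrt{s_U}$. □

**Restoring one batch.** Fix a batch $B$ and the multiplicities $\beta$ outside it. For a labeling $y$ of the items outside $B$ and *prices* $r\in[0,\infty)^k$, define
$$\psi_{y,r}(v)=\max\Big(0,\ \max_\ell\,(2a_{v\ell}-r_\ell)\Big),\qquad\Psi=\sup_{y,r}\sum_{v\in B}\xi_v\,\psi_{y,r}(v).$$
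Very large prices show that $\Psi\ge0$. Also let
$$\tau=\frac\Lambda{|L|},\qquad\Pi=\tau\Big(6+\frac4{|L|}\sum_{v\in L}\lambda_v\Big).$$
None of these quantities depends on $\sigma$.

LEMMA 5. *For every $\sigma$, the iteration of Lift on batch $B$ decreases $\mathrm{gain}_\beta(y)$ by at most*
$$\Psi+\Pi\,\Big|\sum_{v\in B}\xi_v\Big|+\sum_{v\in B}\Big(1+\frac{\lambda_v^2}2\Big)+2\sum_{\{u,v\}\in E^+,\ u,v\in B}\lambda_u\lambda_v.\tag{2}$$

PROOF. With multiplicities $\eta$ and labels $x$ on $B$, the gain is
$$F_\eta(x)+\frac12\sum_{v\in B}\eta_v^2+2\sum_{\substack{\{u,v\}\in E^+,\ u,v\in B\\x(u)=x(v)}}\eta_u\eta_v,$$
plus a term that depends on neither $\eta$ nor $x$. Let $x^0$ and $x^1$ be the labels on $B$ before and after the iteration. It suffices to show that
$$F_\lambda(x^0)-F_{\mathbf 1}(x^1)\le\Psi+\Pi\,\Big|\sum_{v\in B}\xi_v\Big|+|B|.$$

Let $T_\ell$ be the total weight with label $\ell$ after the iteration. Put $\varphi(v)=\max_\ell(2a_{v\ell}-T_\ell)$ and $C=\sum_\ell(T_\ell^2/2-T_\ell m_\ell)$. The inequality $-z^2/2\le T_\ell^2/2-T_\ell z$ gives
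$$F_\lambda(x^0)\le C+\sum_{v\in B}\lambda_v\varphi(v).$$
The same inequality is an equality for $x^1$. Moving $v$ from $\ell=x^1(v)$ to $\ell'\neq\ell$ would change $F_{\mathbf 1}$ by $(2a_{v\ell'}-T_{\ell'})-(2a_{v\ell}-T_\ell)-1$, and this is not positive. Therefore
$$F_{\mathbf 1}(x^1)\ge C+\sum_{v\in B}(\varphi(v)-1).$$
The difference is at most $\sum_{v\in B}\xi_v\varphi(v)+|B|$. Let $T_{\min}=\min_\ell T_\ell$. With the prices $r_\ell=T_\ell-T_{\min}$, we have $\varphi=\psi_{y,r}-T_{\min}$. It remains to prove that $T_{\min}\le\Pi$.

Let $j$ be the number of nonempty clusters of $\mathcal P$ of size at most $2\tau$. The average of $|P(v)|$ over $L$ is at most $\tau$. So these clusters contain at least half of $L$, and $j\ge|L|/(4\tau)>0$. The other clusters supply at most $k-j$ anchors, so some $j$ labels carry none of those anchors. The total weight on these labels is at most $2\tau j+|L|+\sum_{v\in L}\lambda_v$. Dividing by $j$ gives $T_{\min}\le\Pi$. □

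The next lemma is the crux of the analysis. Its bound involves neither $k$ nor the range of the degrees.

LEMMA 6. *Fix $B$, the multiplicities $\beta$ outside $B$, and an integer $t\ge2$. Let $a_v=\sum_{U\notin B}\beta_U\,e(v,U)$. Then, in expectation over $(\xi_v)_{v\in B}$,*
$$E\Psi\le\frac4t\sum_{v\in B}a_v+O\big(\sqrt{\log t}\big)\sum_{U\notin B}\beta_U\Big(\sum_{v\in B}\nu_v\,e(v,U)^2\Big)^{1/2}.$$

PROOF. Nodes with $a_v=0$ contribute nothing to $\Psi$, and we ignore them. We first replace labels and prices by colors, of which each node distinguishes only $\mathrm{poly}(t)$.

Let $\rho_j=(1+1/t)^j$ and $J=\lceil\log_{1+1/t}(3t)\rceil$. Let $j_v$ be the largest integer with $\rho_{j_v}\le a_v/t$. Then $\rho_{j_v+J}\ge2a_v$. Let $I$ be the set of integers from $\min_vj_v$ to $\max_vj_v+J+1$.

A *coloring* $z$ gives each item outside $B$ a color in $[t^2]\times I$. The *cells* of $v$ are the pairs $(h,j)$ with $h\in[t^2]$ and $j_v\le j\le j_v+J$. A color $(h,j)$ falls in the cell $(h,\max(j,j_v))$ of $v$ if $j\le j_v+J$, and otherwise it falls in no cell of $v$. Let $A_{v,c}(z)$ be the sum of $\beta_U\,e(v,U)$ over the items whose color falls in the cell $c$ of $v$. Define
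$$\chi_z(v)=\max\Big(0,\ \max_{\text{cells }c=(h,j)\text{ of }v}\big(2A_{v,c}(z)-\rho_j\big)\Big).$$

*Step 1: from labels to colors.* Fix $y$ and $r$. Let $j(\ell)$ be the least $j\in I$ with $\rho_j\ge r_\ell$, or $\max I$ if there is none. Choose $h:[k]\to[t^2]$ uniformly at random. Let $z$ give the color $(h(\ell),j(\ell))$ to all items with label $\ell$.

A label with $2a_{v\ell}>r_\ell$ has $r_\ell<2a_v$, so it falls in some cell $(h,j)$ of $v$. Either $j=j_v$ or $\rho_j\le(1+1/t)r_\ell$. In both cases $\rho_j\le r_\ell+2a_v/t$. Thus
$$\chi_z(v)\ge\psi_{y,r}(v)-2a_v/t.$$

Conversely, every label in a cell $c=(h,j)$ has $r_\ell\le\rho_j$. If $a^*$ is the largest $a_{v\ell}$ among these labels, then $2A_{v,c}-\rho_j\le\psi_{y,r}(v)+2(A_{v,c}-a^*)$. Moreover,
$$(A_{v,c}-a^*)^2\le A_{v,c}^2-a^*A_{v,c}\le\sum_{\ell\ne\ell':\,h(\ell)=h(\ell')}a_{v\ell}\,a_{v\ell'},$$
where the sum is over ordered pairs. The right side does not depend on $c$, and its expectation is at most $a_v^2/t^2$. Combining the two directions gives $|E_h\chi_z(v)-\psi_{y,r}(v)|\le2a_v/t$. Hence
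$$\Psi\le\max_z\sum_v\xi_v\chi_z(v)+\frac2t\sum_v|\xi_v|\,a_v.$$
The last term accounts for the first term of the lemma.

*Step 2: separating the items.* Let $\xi'$ be an independent copy of $\xi$, and let $\gamma_v=|\xi_v-\xi'_v|$, so that $E\gamma_v^2=2\nu_v$. Let $g_v$ and $g_{v,c}$ be independent standard Gaussians. We apply Jensen's inequality to introduce $\xi'$, use the symmetry of $\xi_v-\xi'_v$, and apply Jensen's inequality again to introduce $|g_v|$. This gives
$$E\max_z\sum_v\xi_v\chi_z(v)\le\sqrt{\pi/2}\;E\max_z\sum_vg_v\gamma_v\chi_z(v).$$

Condition on $\gamma$. For any two colorings,
$$(\chi_z(v)-\chi_{z'}(v))^2\le4\sum_c\big(A_{v,c}(z)-A_{v,c}(z')\big)^2.$$
By the Sudakov–Fernique inequality,
$$E\max_z\sum_vg_v\gamma_v\chi_z(v)\le2E\max_z\sum_{v,c}g_{v,c}\gamma_vA_{v,c}(z)=2\sum_{U\notin B}\beta_U\,E\max_{h,j}Y_U(h,j),$$
where
$$Y_U(h,j)=\sum_{v:\,j\le j_v+J}\gamma_v\,e(v,U)\,g_{v,(h,\max(j,j_v))}.$$
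The equality holds because each item now chooses its color separately.

*Step 3: one item.* Let $\omega^2=\sum_v\gamma_v^2\,e(v,U)^2$ and $p=\ln(t^2J)$. Note that $2\le p=O(\log t)$. Write $Y_U=Y'+Y''$, where $Y'$ has the terms with $j_v<j$ and $Y''$ has those with $j_v\ge j$.

Each $Y'(h,j)$ has variance at most $\omega^2$, and these variances sum to at most $t^2J\omega^2$. Hence
$$E\max_{h,j}|Y'(h,j)|^p\le\sum_{h,j}E|Y'(h,j)|^p\le t^2J\,(\omega\sqrt p)^p.$$
For fixed $h$ and decreasing $j$, the variables $Y''(h,j)$ are partial sums of one sequence of independent centered Gaussians. By Doob's inequality,
$$E\max_{h,j}|Y''(h,j)|^p\le t^2(2\omega\sqrt p)^p.$$
Taking $p$th roots gives $E\max Y_U=O(\omega\sqrt{\log t})$. Finally, averaging over $\gamma$ gives $E\omega\le\big(2\sum_{v\in B}\nu_v\,e(v,U)^2\big)^{1/2}$. □

**Approximation factor.** We now add up the losses over the batches.

LEMMA 7. *Let $t\ge2$ and $K=t^3\lceil\ln t\rceil$. There is a random variable $X\ge0$, determined by the sample and the batches, such that $EX=O(\Lambda/t)$ and every $k$-clustering $\sigma$ of $H$ satisfies*
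$$\mathrm{gain}_{\mathbf 1}(\mathrm{Lift}(\sigma))\ge\mathrm{gain}_\lambda(\sigma)-X.$$

PROOF. Let $X$ be the sum of (2) over the batches. The inequality follows from Lemma 5. We bound the expectations of the four terms of (2) in turn.

When $B_i$ is restored, each outside multiplicity $\beta_U$ is either $1$ or $\lambda_U$. Given the batches, these multiplicities have mean one and are independent of $(\xi_v)_{v\in B_i}$. So Lemma 6 applies conditionally on them, and $Ea_v\le D(v)$. Averaging over the batches, the square root in Lemma 6 has expectation at most $\sqrt{s_U/t}$. By Lemma 4, the first terms contribute at most
$$\frac{4\Lambda}t+O\Big(\Lambda\sqrt{\frac{t\log t}K}\Big).$$

Lemma 4 also gives $E(\sum_{v\in L}\lambda_v)^2\le2|L|^2$, so $E\Pi^2=O(\tau^2)$. It further gives $E(\sum_{v\in B_i}\xi_v)^2\le|L|^2/(tK)$. By Cauchy–Schwarz, the second terms contribute $O(\Lambda\sqrt{t/K})$.

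For $v\in L'$ we have $E(1+\lambda_v^2/2)=1+w_v/2\le2\nu_v$. So the third terms contribute at most $2\Lambda/K$.

There are at most $\Lambda/2$ positive edges inside $L'$, and each lies within a batch with probability $1/t$. So the fourth terms contribute at most $\Lambda/t$. □

THEOREM 8. *Let $G$ be a complete instance, let $1\le k\le n$, and let $0<\epsilon\le\frac12$. Run Compress with $t=\lceil C/\epsilon\rceil$ and $K=t^3\lceil\ln t\rceil$, where $C$ is a sufficiently large absolute constant. With probability at least $4/5$, all of the following hold.*

*(i) $H$ has $O(\min(k,k^*)\,\epsilon^{-3}\log(1/\epsilon))$ nodes.*

*(ii) $|c_0+\mathrm{OPT}_k(H)-\mathrm{OPT}_k(G)|\le\epsilon\,\mathrm{OPT}_k(G)$.*

*(iii) For every $k$-clustering $\sigma$ of $H$, the $k$-clustering $\mathrm{Lift}(\sigma)$ of $G$ has cost at most $c_0+\mathrm{cost}_H(\sigma)+\epsilon\,\mathrm{OPT}_k(G)$.*

*In that event, every $\alpha$-approximation for $H$ lifts to a $(1+2\epsilon)\alpha$-approximation for $G$.*

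PROOF. Fix an optimal $k$-clustering $x^*$ of $G$. By Lemmas 1 and 3 it splits no anchor, so it is a labeling of the items. Let $R=\mathrm{gain}_\lambda(x^*)-\mathrm{gain}_{\mathbf 1}(x^*)$. Given $\mathcal P$, we have $ER=0$.

Apply Lemma 7 to the restriction of $x^*$ to $H$. The lifted clustering cannot have larger gain than $x^*$, so $R\le X$. Since $X\ge0$ and $ER=0$, it follows that $E|R|\le2EX$.

Let $Z=X+|R|+|W_\lambda-W_{\mathbf 1}|$. By Lemmas 4 and 7, $E[Z\mid\mathcal P]=O(\Lambda/t)$. By Lemmas 2 and 3, $EZ=O(\mathrm{OPT}_k(G)/t)$. For large $C$, Markov's inequality gives $Z\le\epsilon\,\mathrm{OPT}_k(G)$ with probability at least $9/10$. Together with Lemmas 3 and 4, it also gives (i) with probability at least $9/10$.

Suppose that both events occur. The cost of $\mathrm{Lift}(\sigma)$ is
$$c_0+W_{\mathbf 1}-\mathrm{gain}_{\mathbf 1}(\mathrm{Lift}(\sigma))\le c_0+W_\lambda-\mathrm{gain}_\lambda(\sigma)+Z.$$
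This proves (iii), and one side of (ii) follows by taking $\sigma$ optimal. For the other side,
$$c_0+\mathrm{OPT}_k(H)\le c_0+W_\lambda-\mathrm{gain}_\lambda(x^*)\le\mathrm{OPT}_k(G)+Z.$$
The last claim follows from (ii), (iii), and $c_0\ge0$. □

COROLLARY 9. *For complete instances and $0<\epsilon\le\frac12$, a $(1+\epsilon)$-approximate $k$-clustering can be found with probability at least $4/5$ in time*
$$2^{O(\min(k,k^*)\,\epsilon^{-3}\log(1/\epsilon))}+\mathrm{poly}(n).$$

PROOF. Apply Theorem 8 with $\epsilon/2$. If $H$ exceeds the bound $O(K\kappa)$ used to prove (i), return $\mathcal P$; note that $\kappa$ is known to the algorithm. Otherwise, solve $H$ exactly and lift the solution. The gain is a sum over clusters, so dynamic programming over subsets solves an instance on $N$ nodes with $3^N\mathrm{poly}(N)$ operations on $O(\log n)$-bit integers. □

**Tightness of the dependence on $k$.** Randomized Gap-ETH [15, 24] states that the following holds for some $\delta>0$. No randomized algorithm running in time $2^{o(m)}$ distinguishes satisfiable 3-CNF formulas with $m$ clauses from those in which every assignment falsifies at least $\delta m$ clauses. By the linear-size reduction of [26], we may assume that each variable occurs at most $b=O(1)$ times. We may also assume that no clause repeats a variable. We use the construction of Komusiewicz and Uhlmann [22], with longer cycles, and check that it preserves the gap.

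THEOREM 10. *Assume randomized Gap-ETH. There is an $\epsilon_0>0$ such that no randomized algorithm finds a $(1+\epsilon_0)$-approximate $k$-clustering of every complete instance in time $2^{o(k)}\mathrm{poly}(n)$.*

PROOF. For a variable with $i$ occurrences, create a positive cycle on nodes $1,\dots,6i$. Create one more node for each clause. Join the clause containing occurrence $j\in\{0,\dots,i-1\}$ to nodes $6j+1$ and $6j+2$ if the occurrence is unnegated, and to nodes $6j+2$ and $6j+3$ otherwise. The two perfect matchings of the cycle encode the two truth values. Let $N$ be the total number of cycle nodes, and set $k=n=O(m)$.

Each cycle node has at most one clause neighbor, and the cycles have length at least six. It follows that the positive graph has no 4-cycle, and that every triangle consists of a clause and the edge of one of its literals.

Take an optimal clustering with as many clusters as possible. In a cluster of size $c\ge2$, every node has at least $c/2$ positive neighbors, since otherwise it could be made a singleton at no cost. If $c\ge4$, then either the cluster is a clique or two nonadjacent nodes share two neighbors. Both cases give a 4-cycle. So all clusters are singletons, edges, or triangles.

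Distribute the gain as follows. A cycle node clustered with a cycle neighbor receives $1/2$. A clause node receives $2$ if its cluster is a triangle and $1$ if it is an edge. Suppose that $u$ cycle nodes receive nothing and $f$ clauses are not in triangles. Then the gain is at most $N/2+2m-u/2-f$.

A satisfying assignment yields gain exactly $N/2+2m$. Conversely, the perfectly matched cycles define a partial assignment that satisfies all but at most $f+bu$ clauses. If every assignment falsifies $\delta m$ clauses, then $u/2+f\ge\delta m/(2b)$. All optimal costs are at most $|E^+|\le24m$, so any $\epsilon_0<\delta/(48b)$ distinguishes the two cases. □

By the proof of Corollary 9, the same hypothesis rules out $o(k)$ nodes in Theorem 8 for small fixed $\epsilon$.

### 4.3 A better dependence on ε

The exponent in Corollary 9 is worse than that of [21] when $\epsilon$ is tiny compared with $1/k$. In that range we can take a smaller sample and try all of its labelings.

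THEOREM 11. *For complete instances, $k\ge2$, and $0<\epsilon\le\frac12$, a $(1+\epsilon)$-approximate $k$-clustering can be found with probability at least $4/5$ in time $2^{O(\epsilon^{-2}k\log k)}\mathrm{poly}(n)$.*

PROOF. Run Compress with $K=\lceil C/\epsilon^2\rceil$ for a large constant $C$; the batches are not used. With probability at least $9/10$, the instance $H$ has $O(k/\epsilon^2)$ items. If it has more, return $\mathcal P$. Otherwise, enumerate all labelings $\sigma$ of $H$, viewing labels as unit vectors in $\mathbb R^k$.

Given $\sigma$, fix $x_U=\sigma(U)$ for the items outside $L'$, all of which belong to $H$. For $v\in L'$, let $x_v$ range over the probability simplex. Define
$$g(x)=2\sum_{\{U,U'\}}e(U,U')\langle x_U,x_{U'}\rangle-\frac12\Big\|\sum_U|U|\,x_U\Big\|_2^2+\frac12\sum_U|U|^2.$$
On integral points, $g$ equals $\mathrm{gain}_{\mathbf 1}$. Rounding the $x_v$ independently gives expected gain at least $g(x)-|L'|/2$, and the method of conditional expectations attains this bound.

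The only part of $g$ that need not be concave is $\sum_{v\in L'}\langle x_v,b_v(x)\rangle$, where $b_v(x)=\sum_{u\in\Gamma^+(v)\cap L'}x_u$. Let $\hat b_v=\sum_{u\in\Gamma^+(v)\cap L'}\lambda_u\sigma(u)$. Replace each term $\langle x_v,b_v(x)\rangle$ by its lower bound
$$\langle x_v,\hat b_v\rangle-\|b_v(x)-\hat b_v\|_\infty.$$
This gives a concave function $\hat g\le g$, and maximizing it is a convex quadratic program. Solve the program in polynomial time, round the solution, and keep the best result over all $\sigma$.

When $\sigma$ is the restriction of the optimum $x^*$, we have
$$\hat g(x^*)\ge g(x^*)-2\sum_{v\in L'}\|b_v(x^*)-\hat b_v\|_2\qquad\text{and}\qquad E\|b_v(x^*)-\hat b_v\|_2^2=s_v.$$
Also, $|L'|\le\sum_v\nu_v$. By Lemma 4, the expected loss for this $\sigma$, given $\mathcal P$, is $O(\Lambda/\sqrt K)$. By Lemmas 2 and 3 and Markov's inequality, the loss is at most $\epsilon\,\mathrm{OPT}_k(G)$ with probability at least $9/10$. □

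### 4.4 Realization in MapReduce

In the uncapped case, any clustering of expected cost $O(\mathrm{OPT}_n(G))$ can serve as $\mathcal P$. The outputs of ParallelPivot [12] and of the constant-round algorithm of [8] both qualify. Every other step of Compress is a join, a sum by key, or an independent coin toss. So a constant number of further rounds produces $H$. Its description has size quadratic in $k^*\epsilon^{-3}\log(1/\epsilon)$ words, however large the graph is. Lift uses a sequential local search, and we claim no round bound for it.

## 5. CONCLUSIONS

On complete graphs, and for fixed $\epsilon$, a constant number of weighted nodes per cluster determines a $(1+\epsilon)$-approximate correlation clustering. This gives an approximation scheme whose exponential dependence on the number of clusters is optimal under randomized Gap-ETH. It remains open whether $O(k/\epsilon^2)$ nodes suffice in Theorem 8, and whether the lifting can be done in a constant number of rounds.
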